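\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\rr}{\mathbb R}
\newcommand{\rd}{\rr^d}
\newcommand{\ind}{\mathcal I}
\newcommand{\Sw}{\overline{\mathrm{Sw}}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Repartitioning Piecewise Affine Systems to Compute Piecewise Quadratic Lyapunov Functions Takes Exponentially Many Cells in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Adj\'e bounds the reachable values of a piecewise affine system with a piecewise quadratic Lyapunov function, computed from a semidefinite relaxation of cone-copositive constraints. He suggests repartitioning the state space to make this relaxation feasible. We determine the cost of doing so. Consider systems in $\rd$ with at most $m$ cells, where each cell and the initial polytope have at most $m$ inequalities. Assume that the given partition already carries a piecewise quadratic Lyapunov function, nonincreasing on the whole space. For $d\geq4$ and $m\geq100d$, the number of cells needed to make the relaxation feasible is $(m/d)^{\Theta(d)}$ in the worst case. The lower bound covers every polyhedral partition and every choice of Lyapunov function, and it uses no complexity assumption. It extends to piecewise polynomial functions with sums-of-squares certificates of any prescribed degree $r$: some systems in dimension $2n+2$ with $O(nr^2)$ cells need $2^n$ cells.
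\end{abstract}

\section{Introduction}

A proof that a numerical program cannot overflow needs a bound on its variables, together with a certificate of this bound that a machine can find. A loop whose branches have affine tests and affine assignments is a piecewise affine discrete-time system. For such loops, Adj\'e~\cite{A}, building on Adj\'e and Garoche~\cite{AG}, obtains a first bound from a piecewise quadratic Lyapunov function and then sharpens it by policy iteration.

The Lyapunov function of~\cite{A} is defined by cone-copositive constraints. To compute it, these are replaced by stronger semidefinite constraints, in the tradition of~\cite{JR,MFM}. The resulting program is called (PSD) in~\cite{A}. If it is infeasible, policy iteration has no starting point, and the conclusion of~\cite{A} proposes repartitioning as a remedy. We ask how far this remedy can go in the most favourable situation, where a Lyapunov function exists on the given partition and only the relaxation fails.

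The closest lower bounds we know are those of Ahmadi and Jungers~\cite{AJ}. For switched linear systems, they show that the number of pieces or the degree of a Lyapunov function cannot be bounded in terms of the dimension and the number of modes. In their examples no simple Lyapunov function exists. In ours one exists, and the whole cost comes from certification. The hardness of testing copositivity~\cite{MK} suggests such a cost, but gives no unconditional bound on the number of cells.

Subdivision is also a classical way to certify a \emph{given} copositive matrix. It is combined with semidefinite tests by Sponsel, Bundfuss and D\"ur~\cite{SBD} and by Ahmadi, Dash, Hua and Stellato~\cite{ADHS}, and fine enough subdivisions certify every strictly copositive matrix. The recursions of~\cite{ACE,XY} treat all matrices of order $p$, with $2^{O(p^2)}$ subproblems in~\cite{XY}. A hard copositive matrix would not answer our question, because (PSD) may choose a different Lyapunov function on every partition.

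Our first result (Theorem~\ref{upper}) is that repartitioning always removes the loss due to the relaxation. Suppose that a system in $\rd$ has size at most $m$, in the sense of Section~\ref{systems}, with $m\geq2d$. Then any piecewise quadratic Lyapunov function on its partition is accepted by the semidefinite constraints on a repartition with $(m/d)^{O(d)}$ cells.

Our main result (Theorem~\ref{lower} and Corollary~\ref{sharp}) is a lower bound which matches this up to the constant in the exponent, for $d\geq4$ and $m\geq100d$. We construct a system that forces the relevant polynomial pieces of \emph{every} Lyapunov function to be constant on a light cone. The true dynamics takes place strictly inside this cone, but a certificate of low degree on a large cell cannot detect this. The argument therefore also applies to piecewise polynomial functions and sums of squares.

Throughout, Lyapunov functions must be nonincreasing along all transitions, reachable or not, as in (PSD). The systems of the lower bound are discontinuous and have bounded trajectories, but they are not asymptotically stable.

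\subsubsection*{Notations}
Numbers. We write $[m]=\{1,\dots,m\}$, and $|x|$ is the Euclidean norm.

Polyhedra. A polyhedron is defined by finitely many affine inequalities, each strict or weak. Its closure is $\overline X$. A cone is pointed if it contains no line. A \emph{tiling} of a closed polyhedron is a decomposition into finitely many closed polyhedra of the same dimension with disjoint relative interiors.

Forms. For a quadratic form $q$, the associated symmetric bilinear form is $q(x,y)$.

\section{Piecewise affine discrete-time systems}\label{systems}

A polyhedral partition is a partition of $\rd$ into finitely many nonempty polyhedra, called cells.

\begin{definition}[Piecewise affine system]
A piecewise affine system (PWA) consists of a nonempty initial polytope $X^0$, a polyhedral partition $\{X^i,\ i\in\ind\}$ and affine maps $f^i$. Its trajectories satisfy $x_0\in X^0$ and $x_{l+1}=f(x_l)$, where $f=f^i$ on $X^i$. It has \emph{size at most $m$} if it has at most $m$ cells, and $X^0$ and each cell are given by at most $m$ inequalities.
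\end{definition}

As in~\cite{A}, we put $X^{ij}=X^i\cap(f^i)^{-1}(X^j)$, $X^{i0}=X^i\cap X^0$ and
\[
\Sw=\{(i,j)\in\ind^2\mid X^{ij}\neq\emptyset\},\qquad \In=\{i\in\ind\mid X^{i0}\neq\emptyset\}.
\]
A \emph{repartition} is a polyhedral partition each of whose cells lies in some $X^i$. It describes the same map $f$, and the sets above are recomputed for the new cells. We put no limit on the number of facets of these cells or on their coefficients.

\section{Piecewise quadratic Lyapunov functions}

\begin{definition}[PQL functions]\label{pql}
A function $L$ is a piecewise quadratic Lyapunov (PQL) function on the partition $\{X^i\}$ if it equals on each $X^i$ a polynomial $L^i$ of degree at most two with $L^i(0)=0$, and there are reals $\alpha,\beta$ such that
\begin{align}
L^i-\alpha-|x|^2+\beta&\geq0\quad\text{on }X^i, && i\in\ind,\label{B}\\
L^i-L^j\circ f^i&\geq0\quad\text{on }X^{ij}, && (i,j)\in\Sw,\label{D}\\
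\alpha-L^i&\geq0\quad\text{on }X^{i0}, && i\in\In.\label{I}
\end{align}
\end{definition}

These are the cone-copositive constraints of~\cite[Def.~3]{A}, written pointwise and with the set of switches $\Sw$ used in (PSD). They imply $|x|^2\leq\beta$ at every reachable state. Condition~\eqref{D} says that $L\circ f\leq L$ on $\rd$.

\subsection{Computational issues}

For a nonempty polyhedron $X$ and $r\geq2$, let $\Sigma_r(X)$ be the set of finite sums of polynomials
\begin{equation}\label{generators}
h^2a_1\cdots a_j,\qquad j\geq0,\quad 2\deg h+j\leq r,
\end{equation}
where $h$ is a real polynomial and $a_1,\dots,a_j$ are affine and nonnegative on $X$. This set contains the Handelman, Putinar and Schm\"udgen certificates of degree at most $r$ built from any affine description of $X$.

\begin{lemma}\label{basic}
Let $X$ and $Y$ be nonempty polyhedra.
\begin{enumerate}
\item $\Sigma_2(X)$ is the set of quadratic functions accepted on $X$ by the semidefinite constraints of~\cite[Def.~4]{A}.
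\item If $q\in\Sigma_r(X)$ and $\phi$ is affine with $\phi(Y)\subseteq\overline X$, then $q\circ\phi\in\Sigma_r(Y)$.
\item If $Y$ lies in a closed orthant, then every polynomial of degree at most two that vanishes on the affine hull of $Y$ belongs to $\Sigma_2(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\mathbf a(x)$ be the vector formed by $1$ and the slacks of the inequalities of $X$. The constraint in~\cite{A} asks that $q-\mathbf a^\intercal(W_p+W_+)\mathbf a$ be a sum of squares of affine functions, with $W_p$ entrywise nonnegative and $W_+\succeq0$. The term in $W_+$ is itself a sum of squares. By Farkas' lemma, every affine function nonnegative on $X$ is a nonnegative combination of the entries of $\mathbf a$. This gives both inclusions.

(2) Compose each term~\eqref{generators} with $\phi$.

(3) Such a polynomial is a sum of products $ab$, where $a$ is affine and vanishes on $Y$, and $b\in\{1,x_1,\dots,x_d\}$. After changing the signs of both factors if necessary, both are nonnegative on $Y$.
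\end{proof}

\begin{definition}[Computable and certified functions]
A PQL function is \emph{computable} if the left-hand sides of~\eqref{B}, \eqref{D} and~\eqref{I} belong to $\Sigma_2(X^i)$, $\Sigma_2(X^{ij})$ and $\Sigma_2(X^{i0})$ respectively.

A function $L$ is an \emph{$r$-certified Lyapunov function} on a polyhedral partition $\{Y^i\}$ if it equals a polynomial $L^i$ on each $Y^i$, satisfies $L\circ f\leq L$ on $\rd$, and for some real $c$,
\begin{equation}\label{cert}
L^i-|x|^2+c\in\Sigma_r(Y^i)\quad\text{for all }i.
\end{equation}
\end{definition}

Problem (PSD) minimises $\alpha+\beta$ over the computable PQL functions with $\alpha,\beta\geq0$. These two sign constraints do not affect feasibility~\cite[Prop.~4]{A}. Every computable PQL function is $2$-certified. The second notion is more permissive, since it allows constant terms and asks for no certificate of $L\circ f\leq L$. We prove the upper bound for the first notion and the lower bound for the second.

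\section{A sufficient repartition}

A quadratic form is \emph{certified} on a cone if it is a sum of squares of linear forms and of products of two linear forms nonnegative on that cone.

\begin{proposition}\label{tiling}
Let $K$ be a closed pointed cone with nonempty interior in a space of dimension $p\geq1$, given by $m$ linear inequalities. Let $q$ be a quadratic form nonnegative on $K$. Then $K$ has a tiling by at most $(22m/p)^p$ polyhedral cones on each of which $q$ is certified.
\end{proposition}
\begin{proof}In appendix.\end{proof}

The proof reduces the dimension recursively, as in~\cite{ACE,XY}. The use of quadratic programming and of block pivots in copositivity tests goes back at least to~\cite{V,Bo}. The bound comes from removing at least a third of the dimensions at each step and never triangulating the tiles.

\begin{theorem}[Repartitioning is complete]\label{upper}
Consider a PWA in $\rd$ of size at most $m$, with $m\geq d$, and a PQL function $L$ on its partition. Then $L$ is computable, with the same $\alpha$ and $\beta$, on a repartition with at most
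\[
\min\Big\{m^2(m+1)\,2^d\,(88m/d)^{3d+3},\ C_d\,m^{\lfloor d/2\rfloor+3}\Big\}
\]
cells, where $C_d$ depends only on $d$.
\end{theorem}

\begin{proof}
Split $\rd$ into $X^0$ and at most $m$ other polyhedra, according to the first violated inequality of $X^0$. Intersect these sets with the $X^{ij}$ and with the $2^d$ half-open orthants. This gives a repartition into at most $m^2(m+1)2^d$ pieces, each with at most $3m+d$ inequalities.

Fix a piece $Y\subseteq X^{ij}$. At most three quadratic functions must be certified on it: those of~\eqref{B} and~\eqref{D}, and that of~\eqref{I} if $Y\subseteq X^0$. Their homogenisations are nonnegative on the closed cone $\widehat Y$ generated by $\{1\}\times Y$. This cone is pointed, has dimension at most $d+1$, and is given by $m'=3m+d+1$ inequalities.

Apply Prop.~\ref{tiling} to each form in the span of $\widehat Y$. The function $p\mapsto(22m'/p)^p$ increases for $p\leq m'$, and $m'/(d+1)\leq4m/d$. So the common refinement of the tilings has at most $(88m/d)^{3d+3}$ tiles.

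For the second bound, recall that a polytope of dimension at most $d$ with $O(m)$ facets has a triangulation with $O_d(m^{\lfloor d/2\rfloor})$ simplices~\cite{C}. Triangulate a bounded section of $\widehat Y$ in this way, and then apply Prop.~\ref{tiling} to the forms on each simplicial cone. Each such cone produces at most $22^{3d+3}$ tiles.

In both cases, setting the homogenising coordinate to $1$ gives a tiling of $\overline Y$. We turn it into a partition by the half-open decomposition of~\cite{KV}. Working in the affine hull of $Y$, choose $v\in Y$ on no facet hyperplane of any tile. In each tile, make strict the facet inequalities violated by $v$. A point $x\in\overline Y$ lies in a modified tile exactly when $x+\varepsilon(v-x)$ lies in the relative interior of that tile for all small $\varepsilon>0$. This holds for exactly one tile. Intersecting the modified tiles with $Y$ therefore partitions $Y$.

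By Lemma~\ref{basic}(3), the certificates extend from the affine hull of $Y$ to $\rd$. By Lemma~\ref{basic}(2), they remain valid on every nonempty polyhedral subset of a new cell. All successors of a new cell inside $Y$ lie in $X^j$ and carry the polynomial $L^j$. A new cell that meets $X^0$ is contained in it. Hence all the constraints of the repartition are certified.
\end{proof}

\section{A lower bound for all repartitions}

\subsection{Definition of the system}\label{construction}

Let $P$ be a closed polytope in the open unit ball of $\rr^p$, with $m_P$ facets and with $0$ in its interior. Assume that $JP=P$ for a permutation $J$ of the coordinates that is a single $p$-cycle. For $x=(t,y)\in\rr\times\rr^p$, put
\[
Q(x)=t^2-|y|^2,\qquad K=\{(t,ty)\mid t\geq0,\ y\in P\}.
\]
For $l\in[p]$, let $G_l(\theta)$ be the hyperbolic rotation
\[
(t,y_l)\mapsto(t\cosh\theta+y_l\sinh\theta,\ t\sinh\theta+y_l\cosh\theta),
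\]
which fixes the other coordinates. Given an integer $M\geq1$, let
\[
\theta_1=\log\frac{M+1}{M},\qquad \theta_2=\log\frac{M+2}{M+1},
\]
and define five rational matrices
\[
g_0=G_1(\theta_1),\quad g_1=g_0^{-1},\quad g_2=G_1(\theta_2),\quad g_3=g_2^{-1},\quad g_4=\operatorname{diag}(1,J).
\]
They preserve $Q$ and Lebesgue measure. For $x\in K$, let $\tau_\sigma(x)=g_\sigma x$ if $g_\sigma x\in K$, and $\tau_\sigma(x)=x$ otherwise.

The state of the system is $z=(x,s)\in\rr^{p+2}$. We take $X^0=[-1,1]^{p+2}$ and
\begin{equation}\label{system}
f(x,s)=
\begin{cases}
(\tau_\sigma(x),\,5s-\sigma)&\text{if }x\in K\text{ and }\sigma\leq5s<\sigma+1,\quad\sigma\in\{0,\dots,4\},\\
0&\text{if }(x,s)\notin K\times[0,1).
\end{cases}
\end{equation}
Thus $x$ follows a Metropolis walk in $K$ driven by the base five digits of $s$.

The complement of $K$ splits into $m_P$ polyhedra according to the first violated inequality. Hence each $\sigma\leq3$ needs at most $m_P+1$ cells, $\sigma=4$ needs one, and the second line of~\eqref{system} needs $m_P+2$. There are at most $5m_P+7$ cells, each with at most $2m_P+2$ inequalities.

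\begin{lemma}\label{exists}
System~\eqref{system} has a PQL function on this partition.
\end{lemma}
\begin{proof}
Since $P$ is a compact subset of the open unit ball, there is $C>0$ with $|x|^2\leq CQ(x)$ on $K$. Let $L=CQ(x)$ on $K\times[0,1)$ and $L=|z|^2$ elsewhere. The map $f$ sends $K\times[0,1)$ to itself and preserves $L$ there. Elsewhere $L\circ f=0\leq L$. Finally $L\geq|z|^2-1$ everywhere, so we can take $\alpha=\sup_{X^0}L$ and $\beta=\alpha+1$.
\end{proof}

\subsection{Rigidity of Lyapunov functions}

Consider the open cone
\[
\Omega=\{x\mid G_l(\theta)x\in\operatorname{int}K\text{ for all }l\in[p]\text{ and }|\theta|\leq\theta_1\}.
\]

\begin{proposition}[Rigidity]\label{rigid}
The following hold for system~\eqref{system}.
\begin{enumerate}
\item If $y\in P$ is at distance more than $2/M$ from the boundary of $P$, then $(t,ty)\in\Omega$ for all $t>0$.
\item Let $L$ equal a polynomial $L^i$ on each cell $Y^i$ of a polyhedral partition, and let $L\circ f\leq L$. If the interior of $Y^i$ meets $\Omega\times(0,1)$, then
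\[
L^i(t,ty,s)=L^i(0)\qquad\text{for all }t\geq0,\ |y|=1,\ s\in\rr.
\]
\end{enumerate}
\end{proposition}
\begin{proof}In appendix.\end{proof}

The second statement concerns the values of the polynomial $L^i$ on the light cone $\{Q=0,\ t\geq0\}$, which meets $K$ only at the origin. It does not conflict with the inequality~\eqref{B}. It will conflict with a certificate of that inequality, because a certificate is a polynomial identity on the whole space.

\subsection{Certificates on a large cell}

Certificates on a polytope with many vertices on a sphere remain nonnegative, on average, on a suitable subset of a slightly larger sphere.

\begin{proposition}\label{sphere}
Let $r\geq2$, and let $\mathcal Z\subset\mathbb Z^p$ be a nonempty set of points of norm $\rho\geq1$. Put
\[
D=(p+1)^r,\qquad \Delta=(D\rho^r)^D,\qquad H=(2\rho)^p,\qquad
\delta=\big(\#\mathcal Z\cdot D\Delta^2(2H)^r\big)^{-1}.
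\]
Let $S\subseteq\mathcal Z$ have more than $r^p$ points, and let $\rho\leq\gamma\leq\sqrt{\rho^2+\delta}$. Then there is a nonempty finite set $E$ of points of norm $\gamma$ such that
\[
\sum_{y\in E}q(y)\geq0\qquad\text{for all }q\in\Sigma_r(\conv S).
\]
\end{proposition}
\begin{proof}In appendix.\end{proof}

For $r=2$ the threshold $r^p$ is exact, as shown by $S=\{-1,1\}^p$ and $q=\sum_l(1-y_l)(1+y_l)$.

\subsection{The number of cells}

\begin{theorem}[Exponential lower bound]\label{lower}
Let $n\geq1$ and $r\geq2$, and let $k$ be a positive multiple of $8$. There is a PWA in dimension $2n+2$, with rational coefficients and size at most $5nk+7$, such that:
\begin{enumerate}
\item it has a PQL function on its own partition;
\item every polyhedral partition carrying an $r$-certified Lyapunov function has at least $(k/r^2)^n$ cells.
\end{enumerate}
For fixed $r$, the coefficients have bit size polynomial in $n$ and $k$. In particular, for $r=2$, Problem (PSD) is infeasible on every repartition with fewer than $(k/4)^n$ cells.
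\end{theorem}

\begin{proof}
\emph{Choice of the polytope.} The $k/8$ points
\[
\Big(\frac{j^2-1}{j^2+1},\frac{2j}{j^2+1}\Big),\qquad 3\leq j\leq k/8+2,
\]
are distinct, lie on the unit circle and satisfy $0<y_2<y_1$. Sign changes and the exchange of coordinates give $k$ points. Multiplying them by $R=\prod_j(j^2+1)$ gives a set $\mathcal V\subset\mathbb Z^2$.

Put $p=2n$ and $\mathcal Z=\mathcal V^n$. This set has $k^n$ points, all of norm $\rho=R\sqrt n$. Its convex hull has $nk$ facets and contains the ball of radius $R/\sqrt2$ about $0$. It is invariant under the $p$-cycle $J(y)=(y_3,\dots,y_p,y_2,y_1)$.

Take $\delta$ from Prop.~\ref{sphere}, and choose rationals $\gamma$ and $\mu>1$ with $\mu\rho<\gamma\leq\sqrt{\rho^2+\delta}$. The polytope $P=(\mu/\gamma)\conv\mathcal Z$ lies in the open unit ball. Every point of $\mathcal Z/\gamma$ lies in $P$, at distance at least $\eta=(\mu-1)R/(\sqrt2\gamma)$ from its boundary. Choose an integer $M>2/\eta$ and consider system~\eqref{system}. Its size is at most $5nk+7$, and Lemma~\ref{exists} gives the first statement.

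For fixed $r$, both $\log R$ and $\log(1/\delta)$ are polynomially bounded in $n$ and $k$. Hence $\gamma$, $\mu$ and $M$ can be chosen with polynomial bit size, and so can all coefficients.

\emph{Counting the cells.} Let $L$ be $r$-certified on a partition $\{Y^i\}$, with constant $c$ in~\eqref{cert}. Choose $T>0$ such that $2T^2>c+L^i(0)$ for all $i$, and put
\[
\phi(y)=(T,\ Ty/\gamma,\ 1/2).
\]
By Prop.~\ref{rigid}(1), $\phi(\mathcal Z)$ lies in the open set $\Omega\times(0,1)$. The closures of the cells with nonempty interior cover the space. Assign to each $y\in\mathcal Z$ one such cell whose closure contains $\phi(y)$. As cells are convex, the interior of an assigned cell meets $\Omega\times(0,1)$.

Suppose that one cell $Y^i$ is assigned to a set $S$ of more than $r^p$ points. By Lemma~\ref{basic}(2),
\[
q=L^i\circ\phi-|\phi|^2+c\in\Sigma_r(\conv S).
\]
By Prop.~\ref{rigid}(2), every $y$ of norm $\gamma$ satisfies
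\[
q(y)=L^i(0)-2T^2-\tfrac14+c<0.
\]
This contradicts Prop.~\ref{sphere}. So each cell is assigned to at most $r^{2n}$ of the $k^n$ points.
\end{proof}

Let $N(d,m)$ be the least $N$ with the following property: every PWA in $\rd$ of size at most $m$ that has a PQL function on its own partition has a repartition with at most $N$ cells on which (PSD) is feasible.

\begin{corollary}\label{sharp}
For $d\geq4$ and $m\geq100d$,
\[
\Big(\frac{2m}{25d}\Big)^{\lfloor d/2\rfloor-1}\leq N(d,m)\leq
\min\Big\{m^2(m+1)2^d\Big(\frac{88m}d\Big)^{3d+3},\ C_d\,m^{\lfloor d/2\rfloor+3}\Big\}.
\]
In particular $N(d,m)=(m/d)^{\Theta(d)}$, uniformly in this range.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{upper}. Put $n=\lfloor d/2\rfloor-1$, and let $k$ be the largest multiple of $8$ with $5nk+7\leq m$. Then
\[
k\geq\frac{m-7}{5n}-8\geq\frac{2m}{5d}-8\geq\frac{8m}{25d}.
\]
Apply Theorem~\ref{lower} with $r=2$. If $d$ is odd, add a coordinate $w$ that starts in $[-1,1]$ and is reset to $0$ at each step. Then $L+w^2$ is a PQL function, where $L$ is the function of Lemma~\ref{exists}. A $2$-certified function for the enlarged system restricts on $\{w=0\}$ to one for the original system, so the lower bound persists. The last assertion follows from $n\geq d/5$ and $2m/(25d)\geq(m/d)^{2/5}$.
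\end{proof}

\section{Example}

\subsection{A system in dimension four}

Take $p=2$, $M=3$, $J(y_1,y_2)=(y_2,y_1)$ and the octagon
\[
P=\{y\mid |y_1|\leq3/4,\ |y_2|\leq3/4,\ |y_1|+|y_2|\leq5/4\}.
\]
The matrices $g_0$ and $g_2$ act on $(t,y_1)$ by
\[
\frac1{24}\begin{pmatrix}25&7\\7&25\end{pmatrix}
\qquad\text{and}\qquad
\frac1{40}\begin{pmatrix}41&9\\9&41\end{pmatrix}.
\]
System~\eqref{system} has at most $47$ cells. The vertices of $P$ have squared norm $13/16$, so Lemma~\ref{exists} gives a PQL function with $C=29/3$.

The infeasibility of (PSD) on this partition can be checked by hand. Let $E=\{(\pm1,0),(0,\pm1)\}$. The octagon contains the disc of radius $3/4$, so an affine function $a\geq0$ on $P$ satisfies $a(0)\geq\frac34|\nabla a|$. For two such functions,
\[
\frac14\sum_{y\in E}a(y)b(y)=a(0)b(0)+\tfrac12\nabla a\cdot\nabla b\geq\big(\tfrac9{16}-\tfrac12\big)|\nabla a||\nabla b|\geq0.
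\]
Thus every element of $\Sigma_2(P)$ has a nonnegative sum over $E$.

Since $3/4>2/M$, Prop.~\ref{rigid} applies to the cell $X^i=K\times[4/5,1)$. A solution of (PSD) would put the left-hand side of~\eqref{B}, evaluated at $(T,Ty,9/10)$, in $\Sigma_2(P)$ for every $T>0$. At each point of $E$ its value is $\beta-\alpha-2T^2-81/100$, which is negative for large $T$.

\subsection{Higher dimensions}

With $r=2$ and $k=8$, Theorem~\ref{lower} gives systems with at most $40n+7$ cells that need $2^n$ cells. With $r=2$, $k=16$ and $n=20$, it gives a system with $42$ variables and at most $1607$ cells for which (PSD) is infeasible on every repartition with at most $10^{12}$ cells. For general $r$, taking $k=8\lceil r^2/4\rceil$ gives systems with $O(nr^2)$ cells that need $2^n$ cells at degree $r$.

\section{Conclusion and Future Works}

When a PQL function exists, repartitioning can always make (PSD) feasible, and it can do so without losing any precision. However, no repartitioning method can guarantee this with a number of cells polynomial in the dimension and the size. Passing to piecewise polynomial Lyapunov functions with certificates in $\Sigma_r$, for any fixed $r$, does not change this conclusion.

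The proof uses the condition $L\circ f\leq L$ on the whole space. It gives no lower bound for methods that ask only for the invariance of one set, and it does not concern the optimality of policy iteration once (PSD) has been solved. Two natural questions remain: the exact constant in the exponent when $m$ is proportional to $d$, and whether the same lower bound holds for asymptotically stable systems.

\begin{thebibliography}{99}\small
\bibitem{A} A.~Adj\'e. Overapproximating the reachable values set of piecewise affine systems coupling policy iterations with piecewise quadratic Lyapunov functions. arXiv:1506.02857, 2015.
\bibitem{AG} A.~Adj\'e and P.-L.~Garoche. Automatic synthesis of piecewise linear quadratic invariants for programs. arXiv:1409.5089, 2014.
\bibitem{ADHS} A.~A.~Ahmadi, S.~Dash, Y.~Hua and B.~Stellato. Disjunctive sum of squares. arXiv:2605.28674, 2026.
\bibitem{AJ} A.~A.~Ahmadi and R.~Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. arXiv:1504.03761, 2015.
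\bibitem{ACE} L.-E.~Andersson, G.~Chang and T.~Elfving. Criteria for copositive matrices using simplices and barycentric coordinates. \emph{Linear Algebra Appl.} 220, 1995.
\bibitem{Bo} I.~M.~Bomze. Block pivoting and shortcut strategies for detecting copositivity. \emph{Linear Algebra Appl.} 248, 1996.
\bibitem{C} K.~L.~Clarkson. A randomized algorithm for closest-point queries. \emph{SIAM J. Comput.} 17, 1988.
\bibitem{DRS} J.~A.~De~Loera, J.~Rambau and F.~Santos. \emph{Triangulations}. Springer, 2010.
\bibitem{He} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 1983.
\bibitem{JR} M.~Johansson and A.~Rantzer. Computation of piecewise quadratic Lyapunov functions for hybrid systems. \emph{IEEE Trans. Automat. Control} 43, 1998.
\bibitem{Ka} S.~Kakutani. Random ergodic theorems and Markoff processes with a stable distribution. \emph{Proc. Second Berkeley Symposium}, 1951.
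\bibitem{KV} M.~K\"oppe and S.~Verdoolaege. Computing parametric rational generating functions with a primal Barvinok algorithm. \emph{Electron. J. Combin.} 15, 2008.
\bibitem{MFM} D.~Mignone, G.~Ferrari-Trecate and M.~Morari. Stability and stabilization of piecewise affine and hybrid systems: an LMI approach. \emph{Proc. IEEE CDC}, 2000.
\bibitem{MK} K.~G.~Murty and S.~N.~Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39, 1987.
\bibitem{SBD} J.~Sponsel, S.~Bundfuss and M.~D\"ur. An improved algorithm to test copositivity. \emph{J. Global Optim.} 52, 2012.
\bibitem{V} H.~V\"aliaho. Quadratic programming criteria for copositive matrices. \emph{Linear Algebra Appl.} 119, 1989.
\bibitem{XY} J.~Xu and Y.~Yao. An algorithm for determining copositive matrices. \emph{Linear Algebra Appl.} 435, 2011.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{tiling}]
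Write $K=\{x\in W\mid a_i(x)\geq0,\ i\in[m]\}$ with $\dim W=p$. Since $K$ is pointed, $p\leq m$. Put $\Gamma(p)=(22m/p)^p$ and $\Gamma(0)=1$. This function increases on $[0,m]$. We use induction on $p$, starting from the trivial case $p=0$.

\emph{(1) An auxiliary program.} Diagonalising $q$ gives a subspace $U$ of dimension $u\geq p/3$ such that one of the following holds:
\begin{itemize}
\item[(a)] $q$ is positive definite on $U$;
\item[(b)] $q$ is negative definite on $U$;
\item[(c)] $q(v,w)=0$ for all $v\in U$ and $w\in W$.
\end{itemize}
Let $q'=q$ in case (a), and let $q'$ be any positive definite form in case (c). For $x\in K$, minimise over $y\in K\cap(x+U)$ the function $q'(y)$ in cases (a) and (c), and the linear function $q(x,y)$ in case (b). In cases (a) and (c) the minimiser exists and is unique. In case (b) a minimiser exists, because $K\cap U=\{0\}$ makes the feasible set bounded.

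Put $\xi(x,y)=q'(y,\cdot)|_U$ in cases (a) and (c), and $\xi(x,y)=q(x,\cdot)|_U$ in case (b). Let $K^*$ be the cone generated by the $a_i$. By the Karush--Kuhn--Tucker conditions, a feasible $y$ is optimal exactly when some $g\in K^*$ satisfies
\begin{equation}\label{kkt}
g(y)=0,\qquad g|_U=\xi(x,y).
\end{equation}
Since $K$ has nonempty interior, $K^*$ is pointed. It has a triangulation whose rays are spanned by some of the $a_i$~\cite{DRS}. This gives a family $\mathcal T$ of subsets of $[m]$, each indexing independent forms, with the following property. Every $g\in K^*$ equals $\sum_{i\in B}\lambda_ia_i$ with all $\lambda_i>0$ for exactly one $B\in\mathcal T$, which we call its support.

\emph{(2) Uniqueness at generic points.} Call $x\in K$ generic if it lies in no proper subspace of the form $U+\spn F$, where $F$ is a face of $K$. In case (b), we also require that $q(x,\cdot)|_U$ not be in the span of fewer than $u$ of the $a_i|_U$. In that case $x\mapsto q(x,\cdot)|_U$ is onto $U^*$, so only finitely many proper subspaces are excluded.

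Let $x$ be generic, let $(y,g)$ be as in~\eqref{kkt}, and let $B$ be the support of $g$. Let $F$ be the smallest face containing $y$. Since $x\in U+\spn F$, this subspace is $W$. Hence a form vanishing on $F$ is determined by its restriction to $U$. The forms $g$ and $a_i$, $i\in B$, are nonnegative on $K$ and vanish at $y$, so they vanish on $F$. It follows that $g$ is determined by $x$ and $y$, and that the $a_i|_U$, $i\in B$, are independent.

In case (b), genericity then gives $\#B=u$. Every minimiser $y'$ satisfies $g(y')=q(x,y'-y)=0$. Thus $a_i(y')=0$ for $i\in B$, and $y'=y$. In all three cases, a generic $x$ therefore determines a unique support $B(x)$.

\emph{(3) A first tiling.} Take $B\in\mathcal T$ such that the $a_i|_U$, $i\in B$, are independent, with $\#B=u$ in case (b). For each $x\in W$, the equations
\[
y\in x+U,\qquad a_i(y)=0\ \ (i\in B),\qquad \sum_{i\in B}\lambda_ia_i|_U=\xi(x,y)
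\]
have a unique solution $y=\phi_B(x)$, $\lambda=\lambda_B(x)$, which is linear in $x$. The point $\phi_B(x)$ depends only on $x+U$, so the range $W_B$ of $\phi_B$ has dimension at most $p-u$.

A generic $x$ lies in the convex set
\[
\{x\in K\mid \phi_B(x)\in K,\ \lambda_B(x)>0\}
\]
exactly when $B(x)=B$. Hence the closures $K_B$ of those sets that have nonempty interior form a tiling of $K$ by polyhedral cones. Their number is at most $\sum_{j\leq u}\binom mj\leq(em/u)^u$.

\emph{(4) The certificate.} Put $v=x-\phi_B(x)\in U$. Since $a_i(v)=a_i(x)$ for $i\in B$, expanding $q$ gives
\[
q(x)-q(\phi_B(x))=
\begin{cases}
\phantom{-}q(v)+2\sum_{i\in B}\lambda_{B,i}(x)\,a_i(x)&\text{in case (a)},\\
-q(v)+2\sum_{i\in B}\lambda_{B,i}(x)\,a_i(x)&\text{in case (b)},\\
\phantom{-}0&\text{in case (c)}.
\end{cases}
\]
So $q-q\circ\phi_B$ is certified on $K_B$.

\emph{(5) Induction.} The cone $K\cap W_B$ is pointed and is given in $W_B$ by $m$ inequalities. It contains $\phi_B(K_B)$, so it has nonempty interior in $W_B$. By induction, it has a tiling by at most $\Gamma(p-u)$ cones on which $q|_{W_B}$ is certified. Take their preimages under the surjection $\phi_B:W\to W_B$, intersect them with $K_B$, and keep the full-dimensional ones. These tile $K_B$. On each of them $q\circ\phi_B$ is certified, and hence so is $q$. The total number of tiles is at most
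\[
\Big(\frac{em}u\Big)^u\Gamma(p-u)
=\Big(\frac mp\Big)^pe^u\,22^{p-u}\,\frac{p^p}{u^u(p-u)^{p-u}}
\leq\Big(\frac mp\Big)^pe^u\,22^{p-u}\,2^p\leq\Gamma(p),
\]
with the convention $0^0=1$. The last step uses $p\leq3u$ and $8e<22$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{rigid}]
(1) Let $v\cdot y\leq b$ be a facet inequality of $P$, with $|v|=1$ and $0<b<1$. The form $(t,y)\mapsto bt-v\cdot y$ has norm at most $\sqrt2$, and it exceeds $2/M$ at $x=(1,y)$. For $|\theta|\leq\theta_1$,
\[
|G_l(\theta)x-x|\leq(e^{\theta_1}-1)|x|\leq\sqrt2/M.
\]
So the form stays positive at $G_l(\theta)x$. Hence $x\in\Omega$, and so are its positive multiples.

(2) We proceed in four steps.

\emph{The function $L$ is conserved.} Fix $b>0$ and let $K_b=K\cap\{Q\leq b\}$. This set is compact, has positive volume, and is mapped to itself by each $\tau_\sigma$. For a bounded measurable function $h$,
\[
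\int_{K_b}h\circ\tau_0=\int_{K_b\cap g_0K_b}h+\int_{K_b\setminus g_0^{-1}K_b}h.
\]
Adding the same identity for $g_1=g_0^{-1}$ gives $\int h\circ\tau_0+\int h\circ\tau_1=2\int h$. The same holds for $\tau_2$ and $\tau_3$. The map $\tau_4$ is a volume-preserving bijection of $K_b$. Hence $f$ preserves Lebesgue measure on $K_b\times[0,1)$, which we normalise to a probability.

On this set $L$ is bounded, and the nonnegative function $L-L\circ f$ has integral zero. So $L\circ f^j=L$ almost everywhere for all $j\geq1$, where $f^j$ now denotes the $j$-th iterate.

\emph{It does not depend on $s$.} This is a classical fact on skew products~\cite{Ka}, and we include the argument. Put $\ell(x)=\int_0^1L(x,s)\,ds$. Let $\mathcal F_j$ be the $\sigma$-field generated by $x$ and the first $j$ digits of $s$, and write $f^j(x,s)=(x_j,s_j)$. Then $x_j$ is $\mathcal F_j$-measurable, while $s_j$ is uniform and independent of $\mathcal F_j$. Therefore $\mathbb E[L\mid\mathcal F_j]=\mathbb E[L\circ f^j\mid\mathcal F_j]=\ell(x_j)$, and
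\[
\|L-\mathbb E[L\mid\mathcal F_j]\|_2=\|(L-\ell)\circ f^j\|_2=\|L-\ell\|_2.
\]
The left-hand side tends to $0$ by martingale convergence. As $b$ is arbitrary, $L(x,s)=\ell(x)$ almost everywhere on $K\times[0,1)$. Consequently $\ell\circ\tau_\sigma=\ell$ almost everywhere on $K$, for each $\sigma$ separately.

Each $G_l$ is conjugate to $G_1$ by a power of $g_4$, and $g_4K=K$. So, for $x$ outside a null set,
\begin{equation}\label{steps}
\ell(G_l(\theta)x)=\ell(x)\quad\text{whenever }l\in[p],\ \theta\in\{\theta_1,-\theta_2\}\text{ and }x,\,G_l(\theta)x\in K.
\end{equation}

\emph{From steps to flows.} The ratio $\theta_1/\theta_2$ is irrational. Indeed, $u\theta_1=v\theta_2$ with positive integers $u,v$ would give $(M+1)^{u+v}=M^u(M+2)^v$, whereas $M+1\geq2$ is coprime to $M(M+2)$.

On $I=[-\theta_1,\theta_2)$, consider the map that adds $\theta_1$ to $\theta$ if $\theta<\theta_2-\theta_1$, and subtracts $\theta_2$ otherwise. It is the rotation by $\theta_1$ modulo $\theta_1+\theta_2$, so it is ergodic. Since $\theta_2<\theta_1$, we have $G_l(\theta)x\in K$ for all $x\in\Omega$ and $\theta\in I$. By~\eqref{steps} and Fubini's theorem, for almost every $x\in\Omega$ the function $\theta\mapsto\ell(G_l(\theta)x)$ is almost everywhere invariant under this rotation. It is therefore almost everywhere constant on $I$.

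\emph{The polynomial pieces.} The cell $Y^i$ contains a nonempty open product $O\times I'\subseteq\Omega\times(0,1)$, on which $L^i(x,s)=\ell(x)$ almost everywhere. So the polynomial $L^i$ does not depend on $s$, and it equals $\ell$ almost everywhere on $O$. By Fubini's theorem again, for almost every $x\in O$ the smooth function $\theta\mapsto L^i(G_l(\theta)x)$ is constant near $0$. Differentiating gives
\[
(y_l\,\partial_t+t\,\partial_{y_l})L^i=0,\qquad l\in[p],
\]
almost everywhere on $O$, and hence identically.

Let $v$ be a unit vector of $\rr^p$. Multiply these identities by $v_l$, sum over $l$, and evaluate at $(t,tv)$. This gives $t\,\frac{d}{dt}\big[L^i(t,tv)\big]=0$. So $L^i(t,tv)=L^i(0)$ for all $t\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sphere}]
We use B\'ezout's inequality in the following form~\cite{He}. Let $V\subseteq\mathbb C^p$ be an irreducible variety of positive dimension, and let $h$ be a polynomial of degree at most $r$ that does not vanish identically on $V$. Then the irreducible components of $V\cap\{h=0\}$ have dimension $\dim V-1$, and their degrees sum to at most $r\deg V$.

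\emph{(1) An irreducible subset.} Among the irreducible varieties satisfying
\[
\#(S\cap V)>r^{\dim V}\deg V,
\]
choose one of least dimension. The variety $\mathbb C^p$ qualifies and a point does not. So $\dim V\geq1$, and $S'=S\cap V$ has at least two points.

A polynomial of degree at most $r$ that vanishes on $S'$ vanishes on $V$. Otherwise B\'ezout's inequality and minimality would give $\#S'\leq r^{\dim V-1}\cdot r\deg V$. Since $V$ is irreducible, we obtain:
\begin{equation}\label{prime}
\text{if a product of degree at most $r$ vanishes on $S'$, then one of its factors vanishes on $S'$.}
\end{equation}

\emph{(2) The set $E$.} Let $A$ be the real affine hull of $S'$, of dimension $u\geq1$, and let $o$ be its point closest to the origin. All points of $S'$ are at the same distance $\rho'$ from $o$. Two of them are at distance at least $1$ from each other, so $\rho'\geq1/2$. Put
\[
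\psi(y)=o+\kappa(y-o),\qquad \kappa=\sqrt{1+(\gamma^2-\rho^2)/\rho'^2},\qquad E=\psi(S')\subset A.
\]
For $y\in S'$ we have $|\psi(y)|^2=|o|^2+\kappa^2\rho'^2=\gamma^2$, and
\[
|\psi(y)-y|=(\kappa-1)\rho'\leq\frac{\delta}{2\rho'}\leq\delta.
\]

\emph{(3) Integer facet functions.} Let $\pi$ be a projection onto $u$ coordinates that is bijective on $A$. Each facet of $\conv S'$ contains affinely independent points $y^1,\dots,y^u$ of $S'$. It is defined in $A$ by
\[
a(y)=\pm\det\big(\pi(y-y^1),\pi(y^2-y^1),\dots,\pi(y^u-y^1)\big),
\]
with the sign that makes $a$ nonnegative on $S'$. On $S'$ this function takes integer values and is not identically zero. Hadamard's inequality gives $|\nabla a|\leq H$, and $a\leq H$ on $S'$.

By Farkas' lemma, an affine function nonnegative on $\conv S$ agrees on $A$ with a nonnegative combination of $1$ and these facet functions. Since $E\subset A$, it is enough to treat $q=h^2w$, where $w$ is a product of $j$ facet functions and $\deg h\leq\nu=\lfloor(r-j)/2\rfloor$. For $y\in S'$, the value $w(y)$ is a nonnegative integer, and
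\begin{equation}\label{perturb}
|w(\psi(y))-w(y)|\leq H^j\big((1+\delta)^j-1\big)\leq(2H)^r\delta.
\end{equation}

\emph{(4) Positivity.} Let $S_+=\{y\in S'\mid w(y)\geq1\}$. If a polynomial of degree at most $\nu$ vanishes on $S_+$, then its product with $w$ vanishes on $S'$. By~\eqref{prime}, the polynomial itself vanishes on $S'$.

Let $\mathbf m(y)$ be the vector of monomials of degree at most $\nu$ evaluated at $y$. We have just shown that, for $y\in S'$, the vector $\mathbf m(y)$ lies in the span of $\mathbf m(S_+)$. These vectors have at most $D$ entries, all integers of absolute value at most $\rho^r$. By Cramer's rule, $\mathbf m(y)$ is a combination of at most $D$ vectors of $\mathbf m(S_+)$ with coefficients of absolute value at most $\Delta$.

The polynomial $\tilde h=h\circ\psi$ has degree at most $\nu$. Put $\Lambda=\sum_{y\in S_+}\tilde h(y)^2$. The Cauchy--Schwarz inequality gives $\tilde h(y)^2\leq D\Delta^2\Lambda$ for all $y\in S'$. With~\eqref{perturb}, we conclude that
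\[
\sum_{y\in E}q(y)=\sum_{y\in S'}\tilde h(y)^2\,w(\psi(y))
\geq\Lambda-(2H)^r\delta\cdot\#S'\cdot D\Delta^2\Lambda\geq0,
\]
by the choice of $\delta$.
\end{proof}

\end{document}
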